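# Sparse Maximum-Likelihood Mixtures with the Optimal Number of Components in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many components a polynomial-time algorithm needs in order to match the likelihood of the best $k$-component mixture from an arbitrary dictionary of densities. On $n$ data points, our deterministic algorithm comes within $\varepsilon$ of the optimal average log-likelihood using

$$(1+o(1))\,k\max\Big\{\frac1{2\varepsilon},\ \ln\frac nk\Big\}$$

components. It makes no assumption about the data or the dictionary. We also show that both terms are optimal, including their leading constants, unless P = NP. If likelihood ratios are at most $B$, then $\ln(n/k)$ can be replaced by $\ln\ln B$, whereas the greedy guarantee of Li and Barron requires $O(k\ln B/\varepsilon)$ components. Finally, we show that the optimal sparsity for solving nonnegative linear systems to $\ell_1$ error $\varepsilon$ is $(2/\pi+o(1))\,k/\varepsilon^2$. This closes the gap between the $O(k/\varepsilon^3)$ algorithm of Bhaskara, Suresh and Zadimoghaddam and their lower bounds.

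## 1. Introduction

Many estimation methods choose a few distributions from a large dictionary and mix them to explain a dataset. The candidates may be kernels centered at exemplars (Lashkari & Golland, 2007), a grid of parametric densities (Bunea et al., 2010), or previously fitted estimators (Dalalyan & Sebbar, 2018). Maximizing the likelihood over all mixtures is a convex problem, but its solution may use one component per data point (Lindsay, 1983). Maximizing it over mixtures of $k$ components contains Set Cover. An efficient algorithm must therefore use more than $k$ components, and the question is how many more. Existing answers have three limitations.

**Greedy guarantees depend on likelihood ratios.** Let $B$ bound the ratio between any two candidates at any data point. The analysis of Li & Barron (1999) shows that $O(k(1+\ln B)/\varepsilon)$ greedy steps come within $\varepsilon$ of the best $k$-component mixture. Related analyses depend polynomially on $B$ (Zhang, 2003; Rakhlin et al., 2005). For Gaussian candidates, $\ln B$ grows with the squared diameter of the data. If one candidate vanishes at one point, these guarantees are vacuous.

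**Guarantees for convex methods depend on the geometry of the dictionary.** The $\ell_1$ norm is constant on the simplex, so the usual sparsity penalty has no effect on mixture weights (Pilanci et al., 2012). Sparsity oracle inequalities for convex estimators are known under coherence or compatibility conditions (Bunea et al., 2010; Dalalyan & Sebbar, 2018). These conditions fail when candidates are nearly identical, as they are in a fine grid.

**For general dictionaries, even the exponent of $\varepsilon$ is unknown.** The closest earlier work is by Bhaskara et al. (2015), who measure error in $\ell_1$ and assume only nonnegativity. Their algorithm uses $O(k/\varepsilon^3)$ components. They prove that $\Omega(k\log(1/\varepsilon))$ are needed unless P = NP, and that about $k/\varepsilon^2$ are needed if a planted Set Cover problem is hard. To our knowledge, this gap has remained open.

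**Hard clustering is much better understood.** For $k$-median with arbitrary costs, a logarithmic increase in the number of centers suffices (Lin & Vitter, 1992; Young, 2000). Young (2025) matches the optimal cost with $k(1+2\ln(n/k))$ centers. However, the components of a mixture share one unit of weight, and several may help to explain the same point. Treating a mixture as a hard clustering can lose $\ln k$ nats per point.

> *How sparse a mixture can we compute efficiently if we give up only $\varepsilon$ nats per point and assume nothing about the dictionary?*

**Our contribution.** We answer this question up to a factor $1+o(1)$. Our deterministic algorithm uses about $k\max\{1/(2\varepsilon),\ln(n/k)\}$ components, and the second term can be replaced by $\ln\ln B$ (Theorem 3). We prove matching hardness for each term (Theorem 4). In particular, the term $1/(2\varepsilon)$ is necessary even on instances where the covering term is negligible.

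**Further guarantees.** We obtain the optimal sparsity, with its leading constant, for the problem of Bhaskara et al. (Theorem 5). The likelihood guarantee also holds when many mixtures must share their components, as in topic selection (Theorem 6). It yields a polynomial-time density estimator whose sample size is logarithmic in the size of the dictionary (Theorem 7).

**Technical overview.** There are three main challenges. The first is to round a relaxation with a loss that does not depend on the scale of the likelihoods. We combine the variational form of the log-likelihood (Neal & Hinton, 1998) with the opening constraints of facility location, and we sample from the solution. We then compare each fitted likelihood with a Poisson variable. Such comparisons appear in the decoupling inequality of Makarychev & Sviridenko (2018) and in concave coverage (Dudycz et al., 2020; Barman et al., 2021). Here a direct comparison gives $-\infty$, since a Poisson variable can be zero. We resolve this by truncating its Laplace transform in a way that preserves convexity.

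The second challenge is that sampling leaves some points with too little likelihood. Each can be repaired with one extra component, but the outcomes with high likelihood might be those that need many repairs. We therefore solve the relaxation with a slightly larger budget. By concavity, the resulting gain pays for a penalty that excludes these outcomes.

The third challenge is to prove hardness against arbitrary mixture weights while keeping $n/k$ small. We use the partition gadget of Feige (1998) with only five-wise independence, and we bound the likelihood of all weight vectors by a single polynomial test function.

## 2. The sparse maximum-likelihood problem

The input is a nonnegative rational $n\times m$ matrix $p$, where $p_{ij}$ is the density of candidate $j$ at point $i$. We are also given an integer $1\le k\le m$ and positive rational point weights $\nu_i$ that sum to $1$. Usually $\nu_i=1/n$. For $w$ in the probability simplex $\Delta_m$, define

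$$L(w)=\sum_{i=1}^n\nu_i\ln\sum_{j=1}^m w_jp_{ij},\qquad \mathrm{OPT}_k=\max\{L(w): w\in\Delta_m,\ \|w\|_0\le k\}.$$

We assume that $\mathrm{OPT}_k>-\infty$, since otherwise every mixture matches it. Given $\varepsilon\in(0,1]$, we seek $\hat w\in\Delta_m$ with few nonzero entries and $L(\hat w)\ge \mathrm{OPT}_k-\varepsilon$.

Let $P_i=\max_jp_{ij}>0$ and $B=\max_{i,j}P_i/p_{ij}\in[1,\infty]$. Our bounds depend on the instance through

$$\rho=\min\big\{\lceil n/k\rceil,\ 1+\lceil\log_2B\rceil\big\}.$$

## 3. A concave relaxation that enforces sparsity

We place the sparsity constraint on the *responsibilities* $r_{ij}$, which record the share of point $i$ explained by candidate $j$. A variable $x_j$ records how far candidate $j$ is open. For real $s\ge k$, let

$$
\begin{aligned}
V(s)=\max\ &\sum_i\nu_iF_i,\qquad F_i=\sum_jr_{ij}\ln\frac{w_jp_{ij}}{r_{ij}},\\
\text{s.t. }\ &w\in\Delta_m,\quad r_i\in\Delta_m,\quad r_{ij}\le x_j,\quad \sum_jx_j\le s.
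\end{aligned}\tag{1}
$$

Terms with $r_{ij}=0$ are zero.

**Theorem 1.** *The function $V$ is finite, nondecreasing and concave on $[k,\infty)$. Moreover, $V(s)\ge L(w)$ for every $w\in\Delta_m$ with $\|w\|_0\le s$.*

*Proof.* Suppose $L(w)$ is finite. Let $x$ indicate the support of $w$, and set $r_{ij}=w_jp_{ij}/(pw)_i$. This is feasible and has value $L(w)$. In particular, $V(k)>-\infty$. Jensen's inequality gives $F_i\le\ln P_i$, so $V$ is bounded above. Increasing $s$ enlarges the feasible set. Finally, $r\ln(w/r)$ is jointly concave and the constraints are linear in $(w,r,x,s)$, so $V$ is concave. ∎

## 4. Sampling is near-optimal but may starve some points

Fix an integer $\beta\ge10$, and let

$$\kappa=k(1+1/\beta),\qquad T=(\beta+2)k.$$

Take a feasible solution of (1) with finite value, $\sum_jx_j=\kappa$, and all $w_j>0$. Define

$$\mu_j=\beta x_j+kw_j,\qquad\text{so that }\sum_j\mu_j=T.$$

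Draw $T$ candidates independently, choosing $j$ with probability $\mu_j/T$. Starting from $u=0$, each draw of $j$ adds $w_j/\mu_j$ to $u_j$. Write

$$W=\sum_ju_j,\qquad q_i=\sum_ju_jp_{ij}.$$

Then $W>0$ and $\mathbb EW=1$. A draw of $j$ increases $q_i$ by $c_{ij}=w_jp_{ij}/\mu_j$, which is at most $C_i:=P_i/k$.

**Each point has a level that sampling rarely misses.** Define

$$\Psi_i(\lambda)=\sum_j\mu_j(1-e^{-\lambda c_{ij}}).$$

This continuous function increases from $0$ to a limit of at least $\beta$ (see (5) below). Choose $\lambda_i$ and $t_i$ such that

$$\beta-2\le\Psi_i(\lambda_i)\le\beta-1,\qquad t_i=\min\{1/\lambda_i,\ C_i\}.\tag{2}$$

Since $\Psi_i(\lambda)\le\lambda P_i$, we have $t_i\le1/\lambda_i\le P_i$. We call point $i$ *starved* if $q_i<t_i$.

**Theorem 2.** *For every point $i$,*

$$\mathbb E\,e^{-q_i/t_i}\le e^{2-\beta},\qquad \mathbb E\ln\max\{q_i,t_i\}\ge F_i-\frac1{2\beta}-\frac{13}{\beta^2}.$$

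The proof appears in App. A.

## 5. A deterministic algorithm for arbitrary dictionaries

We now describe SparseMix. Let $\beta$ be the least integer such that

$$\beta\ge\frac1{2\varepsilon}+36\qquad\text{and}\qquad e^{\beta-3}\ge\rho\,\beta(\beta+2).\tag{3}$$

We say that we are in *Case I* if $\rho=\lceil n/k\rceil$, and in *Case II* otherwise. In Case I we repair the starved points. In Case II the bound on likelihood ratios limits the harm they can do.

The algorithm fixes the draws one at a time using a score $\Phi$. Define

$$Y=\sum_i\nu_i\ln\max\{q_i,t_i\}-(W-1),\qquad Z_i=e^{1-q_i/t_i}.$$

Note that $Z_i\ge1$ when $i$ is starved. Let $D$ be a rational number with

$$V(\kappa)-V(k)\le D\le V(\kappa)-V(k)+\beta^{-2}.$$

The score is

$$\Phi=\begin{cases}Y-\big(2+\beta(\beta+2)D\big)\,\dfrac1k\displaystyle\sum_iZ_i&\text{in Case I},\\[3mm] Y-\rho\displaystyle\sum_i\nu_iZ_i&\text{in Case II}.\end{cases}\tag{4}$$

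> **SparseMix**
>
> **Input:** likelihoods $p$, point weights $\nu$, sparsity $k$, accuracy $\varepsilon$.
>
> 1. Choose $\beta$ by (3) and compute $D$.
> 2. Find a feasible solution of (1) with $\sum_jx_j=\kappa$, all $w_j>0$, and value at least $V(\kappa)-\beta^{-2}$.
> 3. Compute the rates $\mu_j$ and the levels $t_i$.
> 4. Fix each of the $T$ draws in turn so as to maximize the conditional expectation of $\Phi$, estimated to within $1/(2T\beta^2)$.
> 5. In Case I, for each point $i$ that is starved after Step 4, add $1/k$ to some $u_j$ with $p_{ij}=P_i$.
> 6. **Return** $\hat w=u/\|u\|_1$.

**Theorem 3.** *SparseMix is deterministic and runs in time polynomial in the input length and $1/\varepsilon$. Its output satisfies $L(\hat w)\ge\mathrm{OPT}_k-\varepsilon$ and*

$$\|\hat w\|_0\le(\beta+3)k\le k\Big(\max\Big\{\frac1{2\varepsilon},\ \ln\rho+2\ln\ln(3\rho)\Big\}+O(1)\Big).$$

We prove the guarantee in App. B and the running time in App. C.

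**Hard clustering is a limiting case.** Given polynomially bounded integer costs $d_{ij}\ge0$, set $p_{ij}=(4k)^{-nd_{ij}}$, $\nu_i=1/n$ and $\varepsilon=1$. A mixture whose support has $k$-median cost $c$ has $L\le-c\ln(4k)$. If the optimal cost is $c^*$, uniform weights give $\mathrm{OPT}_k\ge-c^*\ln(4k)-\ln k$. Since $1+\ln k<\ln(4k)$, SparseMix finds a support of cost at most $c^*$. Its size is $(1+o(1))k\ln(n/k)$ as $n/k\to\infty$.

## 6. No efficient algorithm uses fewer components

**Theorem 4.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following hold, with uniform point weights.*

1. *Fix $\varepsilon\le1/C$. On instances with $n\le\varepsilon^{-C}k$, it is NP-hard to distinguish the case $\mathrm{OPT}_k=0$ from the case where every mixture of at most $(1-\delta)k/(2\varepsilon)$ components has $L<-\varepsilon$.*
2. *Fix an integer $s\ge C$. Unless P = NP, no polynomial-time algorithm attains finite log-likelihood with at most $(1-\delta)k\ln s$ components on all instances with $n\le sk$ and $\mathrm{OPT}_k>-\infty$.*

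The proof appears in App. D, which also shows that the term $\ln\ln B$ is tight.

**The upper and lower bounds match.** Fix $\delta>0$, and enlarge $C$ if necessary. Take any $\varepsilon\le1/C$ and any integer $s\ge\varepsilon^{-C}$. If P ≠ NP, the fewest components that a polynomial-time algorithm can guarantee on instances with $n\le sk$ is within a factor $1\pm\delta$ of

$$k\max\Big\{\frac1{2\varepsilon},\ \ln s\Big\}.$$

Some lower bound on $s$ is needed, because $n$ components always suffice (Lindsay, 1983).

## 7. Nonnegative systems, topic selection & density estimation

**Nonnegative linear systems.** Let $b\ge0$ be a rational vector with $\|b\|_1=1$. Following Bhaskara et al. (2015), define

$$\mathrm{err}_k=\min\{\|pw-b\|_1: w\ge0,\ \|w\|_0\le k\}.$$

**Theorem 5.** *Given an integer $\beta\ge1$, a deterministic algorithm running in time polynomial in $\beta$ and the input length finds $\hat w\ge0$ with*

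$$\|\hat w\|_0\le\beta k,\qquad\|p\hat w-b\|_1\le\mathrm{err}_k+\sqrt{2/(\pi\beta)}.$$

*Conversely, fix $\delta\in(0,1)$ and a sufficiently large $\beta$. It is NP-hard to distinguish $\mathrm{err}_k=0$ from the case where every nonnegative $\beta k$-sparse vector has error at least $(1-\delta)\sqrt{2/(\pi\beta)}$.*

Thus the optimal sparsity at error $\varepsilon$ is $(2/\pi+o(1))k/\varepsilon^2$. The proof appears in App. E.

**Topic selection.** Suppose that the points are partitioned into groups, and each group $g$ has its own weights $w_g\in\Delta_m$. The log-likelihood is $\sum_i\nu_i\ln\sum_jw_{g(i)j}p_{ij}$, and the number of components is $|\bigcup_g\operatorname{supp}w_g|$. When groups are documents and points are words, this is probabilistic latent semantic analysis (Hofmann, 1999) with topics chosen from a dictionary.

**Theorem 6.** *The guarantee of Theorem 3 holds for grouped data, with the same number of components, for any number of groups.*

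The proof appears in App. F. With bounded likelihood ratios, the number of topics does not depend on the size of the corpus.

**Density estimation.** Let $f_1,\dots,f_m$ be arbitrary probability densities whose values at the samples are given as rationals. Suppose the samples are drawn independently from a mixture $f^*$ of $k$ of them. Run SparseMix with $\nu_i=1/n$, and let $\hat f=\sum_j\hat w_jf_j$ and $K=(\beta+3)k$.

**Theorem 7.** *With probability at least $1-\delta$,*

$$\int\big(\sqrt{\hat f}-\sqrt{f^*}\big)^2\le6\varepsilon+\frac{4K\ln(3mK/\varepsilon)+4\ln(1/\delta)}n.$$

The proof appears in App. G. Hence $\tilde O(k\ln m/\varepsilon^2)$ samples give squared Hellinger error $O(\varepsilon)$ in polynomial time. In contrast, unconstrained maximum likelihood can need $\Omega(m)$ samples. For example, this happens when $f^*$ is uniform on $m-1$ points and the dictionary also contains all the point masses.

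## 8. Conclusion

We determined the trade-off between sparsity and accuracy for efficiently fitting mixtures from a finite dictionary, up to lower-order terms, for both log-likelihood and $\ell_1$ error. Our lower bounds concern the number of components. They do not show that the sample size in Theorem 7 is optimal. Exhaustive search needs only $\tilde O(k\ln m/\varepsilon)$ samples, and we leave open whether an efficient algorithm can match this.

## A. Deferred proof of Theorem 2

Fix a point and drop its index. The only property of $C$ that we use is $c_j\le C$ for all $j$. Since the draws are independent,

$$\mathbb Ee^{-\lambda q}=(1-\Psi(\lambda)/T)^T\le e^{-\Psi(\lambda)}.$$

Write $\lambda_0$ for the number chosen in (2). As $1/t\ge\lambda_0$, we get $\mathbb Ee^{-q/t}\le e^{2-\beta}$. This is the first claim.

For $r_j>0$, let $a_j=w_jp_j/r_j$. These numbers are positive because $F=\sum_jr_j\ln a_j$ is finite. For $z\ge0$, the function $\mu\mapsto\mu(1-e^{-z/\mu})$ is nondecreasing. Since $\mu_j\ge\beta r_j$,

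$$\Psi(\lambda)\ge\sum_{j:r_j>0}r_j\,\beta\big(1-e^{-\lambda a_j/\beta}\big).\tag{5}$$

**Writing the logarithm as an integral.** Let $I(y)=\int_0^y(1-e^{-v})\,dv/v$, and let $\gamma_E$ be Euler's constant. We use the standard identity

$$I(y)=\ln y+\gamma_E+\int_y^\infty e^{-v}\frac{dv}v\qquad(y>0).\tag{6}$$

For $y\ge1$, it gives $I(y)\le\ln y+\gamma_E+e^{-y}$. For $0\le y<1$, we have $I(y)\le I(1)\le\gamma_E+e^{-y}$. Taking $y=q/t$ yields

$$\ln\max\{q,t\}\ge\ln t+I(q/t)-\gamma_E-e^{-q/t}.$$

Now $I(q/t)=\int_0^{1/t}(1-e^{-\lambda q})\,d\lambda/\lambda$, so

$$\mathbb E\ln\max\{q,t\}\ge\ln t+\int_0^{1/t}\big(1-e^{-\Psi(\lambda)}\big)\frac{d\lambda}\lambda-\gamma_E-e^{2-\beta}.\tag{7}$$

**Truncating the exponential.** Define

$$h(z)=\begin{cases}e^{-z}&0\le z\le\beta-1,\\ e^{1-\beta}(\beta-z)&\beta-1\le z\le\beta,\\ 0&z\ge\beta.\end{cases}$$

The middle piece is the tangent to $e^{-z}$ at $\beta-1$. Thus $h$ is convex and nonincreasing, and $0\le h(z)\le e^{-z}$.

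We bound the cost of replacing $e^{-\Psi}$ by $h(\Psi)$ in (7). The two agree for $\lambda\le\lambda_0$. If $1/t>\lambda_0$, then $t=C$, so $\lambda c_j\le1$ throughout $[\lambda_0,1/t]$. Since $ye^{-y}\ge(1-e^{-y})/2$ for $y\in[0,1]$, on this interval we have

$$\lambda\Psi'(\lambda)\ge\Psi(\lambda)/2\ge(\beta-2)/2\ge1.$$

Consequently,

$$\int_{\lambda_0}^{1/t}e^{-\Psi}\frac{d\lambda}\lambda\le\int_{\lambda_0}^{1/t}e^{-\Psi}\Psi'\,d\lambda\le e^{2-\beta}.$$

Define

$$G(\Lambda)=\int_0^\Lambda\big(1-h(\Psi(\lambda))\big)\frac{d\lambda}\lambda-\ln\Lambda.$$

This function is nonincreasing because $h\ge0$. Hence (7) gives, for every $\Lambda\ge1/t$,

$$\mathbb E\ln\max\{q,t\}\ge G(\Lambda)-\gamma_E-2e^{2-\beta}.\tag{8}$$

**Separating the candidates.** Let $H(v)=h(\beta(1-e^{-v/\beta}))$. By (5), the monotonicity of $h$ and Jensen's inequality,

$$h(\Psi(\lambda))\le\sum_jr_jH(\lambda a_j).$$

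Substituting $v=\lambda a_j$ in each term gives

$$G(\Lambda)\ge\sum_jr_j\Big(I(\Lambda a_j)-\ln\Lambda-\int_0^{\Lambda a_j}\big(H(v)-e^{-v}\big)\frac{dv}v\Big).$$

By (6), $I(\Lambda a_j)-\ln\Lambda\ge\ln a_j+\gamma_E$. Combining this with (8),

$$\mathbb E\ln\max\{q,t\}\ge F-\int_0^\infty\big(H(v)-e^{-v}\big)_+\frac{dv}v-2e^{2-\beta}.\tag{9}$$

**Bounding the remaining integral.** For $v\le\beta$, put $y=v^2/(2\beta)\le v/2$. We have $H(v)\le e^{-v+y}$ and $e^y-1\le y+y^2e^y/2$. Therefore

$$H(v)-e^{-v}\le\frac{v^2e^{-v}}{2\beta}+\frac{v^4e^{-v/2}}{8\beta^2}.$$

This range contributes at most $1/(2\beta)+12/\beta^2$ to the integral.

For $v\ge\beta$, convexity of $h$ on $[\beta(1-1/e),\beta]$ and $h(\beta)=0$ give

$$H(v)\le e^{-\beta(1-1/e)}\,e^{1-v/\beta}.$$

Since $1/v\le1/\beta$, this range contributes at most $e^{-\beta(1-1/e)}$. Finally, $e^{-\beta(1-1/e)}+2e^{2-\beta}\le\beta^{-2}$ for $\beta\ge10$. Substituting in (9) proves the second claim. ∎

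## B. Deferred proof of the guarantee in Theorem 3

**The final score is large.** Theorem 2, the identity $\mathbb EW=1$ and (3) give

$$\mathbb EY\ge V(\kappa)-\frac1{2\beta}-\frac{14}{\beta^2},\qquad\mathbb EZ_i\le e^{3-\beta}\le\frac1{\rho\beta(\beta+2)}.$$

In Case I, the expected penalty in (4) is at most

$$2\beta^{-2}+D\le V(\kappa)-V(k)+3\beta^{-2}.$$

In Case II, it is at most $\beta^{-2}$. In both cases,

$$\mathbb E\Phi\ge V(k)-\frac1{2\beta}-\frac{17}{\beta^2}.$$

Each choice in Step 4 lowers the conditional expectation by at most $1/(T\beta^2)$. The final draws therefore satisfy

$$\Phi\ge V(k)-\frac1{2\beta}-\frac{18}{\beta^2}\ge V(k)-\varepsilon.\tag{10}$$

The last step uses $\frac{\beta+36}{2\beta^2}\le\frac1{2(\beta-36)}\le\varepsilon$. Below, $q_i$, $W$, $Y$ and $\Phi$ denote values before any repair.

**Case I: likelihood.** Let $U$ be the number of starved points, so that $U\le\sum_iZ_i$. Since $t_i\le P_i/k$, after Step 5 each point has unnormalized likelihood at least $\max\{q_i,t_i\}$. The total weight is then $W+U/k$. Using $\ln z\le z-1$, we get $L(\hat w)\ge Y-U/k$. As $D\ge0$, it follows that

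$$\Phi\le L(\hat w)-\big(1+\beta(\beta+2)D\big)\frac Uk.\tag{11}$$

By (10) and Theorem 1, $L(\hat w)\ge V(k)-\varepsilon\ge\mathrm{OPT}_k-\varepsilon$.

**Case I: sparsity.** The output has at most $T+U$ components. Suppose that $U>k$. Since $T+U\ge\kappa$, Theorem 1 gives

$$
\begin{aligned}
L(\hat w)\le V(T+U)&\le V(k)+\frac{T+U-k}{\kappa-k}\,D\\
&=V(k)+\beta\Big(\beta+1+\frac Uk\Big)D\\
&\le V(k)+\beta(\beta+2)D\,\frac Uk.
\end{aligned}
$$

Then (11) yields $\Phi\le V(k)-U/k<V(k)-1$, contradicting (10). Hence $U\le k$, and there are at most $(\beta+3)k$ components.

**Case II.** There are at most $T$ components, and $1+\ln B\le\rho$. A point that is not starved satisfies $\ln(q_i/W)\ge\ln q_i-(W-1)$. Every mixture gives point $i$ likelihood at least $P_i/B\ge t_i/B$, so a starved point satisfies

$$\ln(q_i/W)\ge\ln t_i-\ln B\ge\ln t_i-(W-1)-\rho.$$

Averaging over points gives $L(\hat w)\ge\Phi\ge\mathrm{OPT}_k-\varepsilon$.

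Finally, the second condition in (3) holds for all $\beta\ge\ln\rho+2\ln\ln(3\rho)+O(1)$. This gives the stated bound on $\beta$. ∎

## C. Complexity of SparseMix

Here "polynomial" means polynomial in the input length and $1/\varepsilon$. The quantities $\beta$, $T$ and $D$ are polynomially bounded.

**Solving the relaxation.** Let $\gamma\le1/2$ be an inverse-polynomial accuracy. Require $r_{ij}=0$ when $p_{ij}=0$, and require $w_j\ge\gamma/m$. The latter costs at most $2\gamma$, because we can replace each $w_j$ by $(1-\gamma)w_j+\gamma/m$. Now use

$$r\ln(w/r)=\inf_{\sigma>0}\{w/\sigma+r(\ln\sigma-1)\}.$$

Restrict $\sigma$ to the powers of $1+\gamma$ in $[\gamma/m,2/\gamma]$. This overestimates the term by at most $\gamma(r+w)$. To see this, take the least grid point that is at least $w/r$, or the largest grid point if there is none.

After rounding the logarithms, we have a linear program of polynomial size that solves (1) to within $O(\gamma)$. Solving it for $s=k$ and $s=\kappa$ implements Steps 1 and 2. We may increase $x$ until its sum is $\kappa$.

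**Finding the levels.** The function $\Psi_i$ is concave with $\Psi_i(0)=0$, and $\Psi_i(1/P_i)\le1$. Start at $\lambda=1/P_i$ and repeatedly multiply by $1+1/(4\beta)$. While $\Psi_i\le\beta$, each step raises it by at most $1/4$. Evaluate it to within $1/8$, and stop when the estimate first reaches $\beta-7/4$. The result satisfies (2). By (5), $\Psi_i(\lambda)\ge\beta-1$ once $\lambda\ge\beta\ln\beta/\min_ja_j$, so there are polynomially many steps.

**Computing conditional expectations.** The conditional expectation of $W$ is a sum over the remaining draws, and that of $Z_i$ is a product. It remains to treat $\ln\max\{q_i,t_i\}$.

The variable $q_i$ is a sum of $T$ independent nonnegative rationals of polynomial bit length. Round each nonzero partial sum up to a power of $1+\gamma$. The rounded sums take polynomially many values, so dynamic programming computes their conditional distribution. Rounding changes $\ln\max\{q_i,t_i\}$ by at most $T\gamma$. An inverse-polynomial $\gamma$ therefore gives the accuracy required in Step 4. ∎

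## D. Deferred proof of Theorem 4

### D.1. The reduction

We use the following standard consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to the regular formulas of Feige (1998).

**Label Cover.** *An instance is a biregular bipartite graph on $A\cup A'$, with label sets $\Sigma,\Sigma'$ and a map $\pi_{az}:\Sigma\to\Sigma'$ for each edge $(a,z)$. A labeling $\sigma$ satisfies this edge if $\pi_{az}(\sigma(a))=\sigma(z)$. There is an absolute constant $c$ such that, for every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish the following cases, even when all degrees and both label sets have size at most $\eta^{-c}$:*

- *YES: some labeling satisfies every edge.*
- *NO: no labeling satisfies more than an $\eta$ fraction of the edges.*

Fix a small $\zeta>0$, and let $\ell$ be the least power of two with $\ell\ge1/\zeta$. For a large constant $\beta$, set

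$$M=\beta\ell/\zeta,\qquad\eta=\zeta/(\ell^2M^2).$$

Let $\Omega$ be a multiset of functions $\omega:\Sigma'\to[\ell]$ whose values are uniform and five-wise independent. Truncating the values of polynomials of degree at most four over a binary field gives such a family with $|\Omega|\le(2\max\{|\Sigma'|,\ell\})^5$.

A *block* is a tuple $e=(z,a_1,\dots,a_\ell)$, where $z\in A'$ and each $a_j$ is a neighbor of $z$. Repetitions are allowed. The points are all pairs $(e,\omega)$, the candidates are all pairs $(a,\alpha)\in A\times\Sigma$, and $k=|A|$. Set

$$p_{(e,\omega),(a,\alpha)}=k\sum_{j:\,a_j=a}\mathbf 1\big[\omega(\pi_{az}(\alpha))=j\big].$$

By biregularity, each $a_j$ in a uniformly random block is uniform on $A$. Hence every column of $p$ has average $1$. If the two degrees are $d_A$ and $d_{A'}$, then

$$n/k=d_A\,d_{A'}^{\ell-1}\,|\Omega|\le\beta^{O_\zeta(1)}.\tag{12}$$

**YES instances have a perfect fit.** Let $\sigma$ satisfy every edge, and put weight $1/k$ on each $(a,\sigma(a))$. At the point $(e,\omega)$, exactly one of these candidates is nonzero, namely the one with $a=a_{\omega(\sigma(z))}$. Thus $pw$ is identically $1$. By Jensen's inequality, no mixture has $L>0$. So $\mathrm{OPT}_k=0$.

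**In NO instances, most blocks behave like independent trials.** Fix a set $S$ of at most $\beta k$ candidates. Let

$$S_a=\{\alpha:(a,\alpha)\in S\},\qquad d_e=\sum_{j=1}^\ell|S_{a_j}|.$$

Then $\mathbb E_ed_e\le\beta\ell$. Call a block *good* if $d_e\le M$ and the $\ell$ sets $\pi_{a_jz}(S_{a_j})$ are pairwise disjoint. Call it *bad* otherwise.

By Markov's inequality, $d_e>M$ for at most a $\zeta$ fraction of blocks. To bound intersections, choose a random $z$ and two independent neighbors $a,a'$. Let $\chi$ be the probability that $|S_a|,|S_{a'}|\le M$ and their projections to $z$ intersect.

Label each vertex of $A$ with a random member of its list. Label each $z$ by projecting a fresh random label from the list of a random neighbor. Use arbitrary labels for empty lists. This satisfies at least a $\chi/M^2$ fraction of edges in expectation, so $\chi\le\eta M^2$. A union bound over pairs of positions shows that the fraction of bad blocks is at most $\zeta+\ell^2\eta M^2=2\zeta$.

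In a good block, let $R_e$ be the union of the projected lists. Then $|R_e|\le d_e$. Each $\tau\in R_e$ comes from a unique position $j(\tau)$. Put $\xi_\tau=\mathbf 1[\omega(\tau)=j(\tau)]$. For any $w\ge0$ supported on $S$, the fitted value $X=(pw)_{(e,\omega)}$ has the form

$$X=\sum_{\tau\in R_e}y_\tau\xi_\tau,\qquad y_\tau\ge0,\tag{13}$$

where the $y_\tau$ do not depend on $\omega$. The $\xi_\tau$ are five-wise independent Bernoulli variables with mean $1/\ell$.

### D.2. The term $1/(2\varepsilon)$

Consider a NO instance and $w\in\Delta_m$ supported on $S$. Then $\mathbb EX=1$ and $L(w)=\mathbb E\ln X$, where expectations are over all points. For any positive function $\varphi$ of the point, the inequality $\ln(X\varphi)\le X\varphi-1$ gives

$$L(w)\le\mathbb E[X\varphi]-1-\mathbb E\ln\varphi.\tag{14}$$

Let $\theta=1-1/\ell$. On bad blocks, set $\varphi=1-\theta/\beta$. On good blocks, set

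$$\varphi=1-v+v^4,\qquad v=\frac1\beta\sum_{\tau\in R_e}\Big(\xi_\tau-\frac1\ell\Big).$$

For every real $v$, we have $1-v+v^4\ge1/2$. There is also an absolute constant $c'$ with

$$-\ln(1-v+v^4)\le v+v^2/2+c'|v|^3.\tag{15}$$

For $|v|\le1$, this is Taylor's theorem. For $|v|\ge1$, it holds because the left side is at most $\ln2$ and $v+v^2/2\ge-1/2$.

Fix a good block, and let $\lambda=|R_e|/\ell\le\beta/\zeta$. Four-wise independence gives

$$\mathbb E_\omega v=0,\qquad\mathbb E_\omega v^2=\frac{\theta\lambda}{\beta^2},\qquad\mathbb E_\omega v^4\le\frac{3\lambda^2+\lambda}{\beta^4}=O_\zeta(\beta^{-2}).$$

In particular, $\mathbb E_\omega|v|^3=O_\zeta(\beta^{-3/2})$. Conditioned on $\xi_\tau=1$, the other variables remain four-wise independent with the same means. Thus

$$\mathbb E_\omega[v\mid\xi_\tau=1]=\frac\theta\beta,\qquad\mathbb E_\omega[v^4\mid\xi_\tau=1]\le\frac{8(1+3\lambda^2+\lambda)}{\beta^4}=O_\zeta(\beta^{-2}).$$

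By (13),

$$\mathbb E_\omega[X\varphi]\le\big(1-\theta/\beta+O_\zeta(\beta^{-2})\big)\,\mathbb E_\omega X.$$

The same bound holds on bad blocks by the definition of $\varphi$. Averaging over blocks,

$$\mathbb E[X\varphi]-1\le-\theta/\beta+O_\zeta(\beta^{-2}).$$

Next apply (15) on good blocks. Since $\mathbb E_ed_e\le\beta\ell$ and at most a $2\zeta$ fraction of blocks are bad,

$$-\mathbb E\ln\varphi\le\frac\theta{2\beta}+\frac{2\zeta\theta}\beta+O_\zeta(\beta^{-3/2}).$$

For sufficiently large $\beta$, (14) now gives

$$L(w)\le-\frac{\theta(1-4\zeta)}{2\beta}+O_\zeta(\beta^{-3/2})\le-\frac{1-6\zeta}{2\beta}.$$

Take $\zeta=\delta/7$ and $\beta=(1-\delta)/(2\varepsilon)$. Then $L(w)<-\varepsilon$, and (12) gives $n/k\le\varepsilon^{-C}$. This proves part 1.

### D.3. The covering term

Trevisan (2001) shows that, unless P = NP, Set Cover with sets of size at most $s$ cannot be approximated within a factor $\ln s-O(\ln\ln s)$. Let $p$ be the incidence matrix of such an instance. A mixture has finite log-likelihood exactly when its support is a cover. The optimal cover size $k^*$ satisfies $n\le sk^*$.

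Run an algorithm of the kind described in part 2, with its time bound enforced, for every $k$ between $n/s$ and $m$. The smallest cover found has size at most $(1-\delta)k^*\ln s$. For large $s$, this contradicts Trevisan's result. ∎

**The dependence on $B$ is also tight.** Take a general Set Cover instance and $k=k^*\le n$, and replace the zeros of $p$ by $(4k)^{-n}$. Then $\mathrm{OPT}_k\ge-\ln k$, while a support that is not a cover has $L\le-\ln(4k)<\mathrm{OPT}_k-1$. Here $\ln\ln B\le(1+o(1))\ln n$. Set Cover is NP-hard to approximate within $(1-\delta)\ln n$ for every fixed $\delta>0$ (Dinur & Steurer, 2014). So $(1-\delta)k\ln\ln B+O(k)$ components cannot be guaranteed, even for $\varepsilon=1$, unless P = NP.

## E. Deferred proof of Theorem 5

**The algorithm.** Write $y_i=\sum_jy_{ij}$, and solve the following linear program over $w,x,y\ge0$:

$$
\begin{aligned}
\min\ &\sum_i\big[(b_i-y_i)+((pw)_i-y_i)\big]\\
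\text{s.t. }\ &y_{ij}\le w_jp_{ij},\quad y_{ij}\le b_ix_j,\quad y_i\le b_i,\quad\sum_jx_j=k.
\end{aligned}
$$

Its value is at most $\mathrm{err}_k$. Indeed, given a $k$-sparse $w$, let $x$ indicate a $k$-set containing its support. Put $y_{ij}=w_jp_{ij}\min\{1,b_i/(pw)_i\}$, with $y_{ij}=0$ if $(pw)_i=0$. This is feasible and has value $\|pw-b\|_1$.

Make $\beta k$ independent draws, choosing $j$ with probability $x_j/k$. Each draw of $j$ adds $w_j/(\beta x_j)$ to $\hat w_j$ and adds $y_{ij}/(\beta x_j)$ to a counter $Q_i$. Then $Q_i\le(p\hat w)_i$ and $\mathbb EQ_i=y_i$. Moreover,

$$|(p\hat w)_i-b_i|\le\big((p\hat w)_i-Q_i\big)+(b_i-y_i)+|Q_i-y_i|.\tag{16}$$

Summed over $i$, the first two terms have expectation at most the value of the program.

For the third term, assume $b_i>0$, since otherwise it vanishes. The variable $\beta Q_i/b_i$ is a sum of independent $[0,1]$-valued variables whose means total at most $\beta$. Replacing a summand by a Poisson variable of the same mean cannot decrease the expectation of a convex function. This is because the line through the function's values at $0$ and $1$ lies above it on $[0,1]$ and weakly below it at every nonnegative integer. Adding an independent centered Poisson variable also cannot decrease this expectation, by Jensen's inequality. Therefore

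$$\mathbb E|Q_i-y_i|\le\frac{b_i}\beta\,\mathbb E|\mathrm{Poi}(\beta)-\beta|=2b_i\frac{e^{-\beta}\beta^\beta}{\beta!}\le b_i\sqrt{\frac2{\pi\beta}}\;e^{-1/(12\beta+1)},$$

where the last step is Stirling's bound. Summing over $i$ gives the claimed error in expectation, with slack $\Omega(\beta^{-3/2})$.

To derandomize, apply conditional expectations to the sum of the right sides of (16). The first two terms are linear in the draws. The third can be estimated to within $\gamma b_i$ by rounding increments to multiples of $\gamma b_i/(\beta k)$ and using dynamic programming. An inverse-polynomial $\gamma$ keeps the total loss below the slack.

**Hardness.** Use the reduction of App. D.1, with $\Omega$ the set of all functions $\Sigma'\to[\ell]$. This set has constant size. Divide $p$ by $n$ and take $b_i=1/n$. With $X$ defined from the unscaled matrix, the error is $\mathbb E|X-1|$. YES instances have error $0$.

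In a NO instance, fix a good block. The variables in (13) are now fully independent. Add independent variables with zero coefficients until there are $d=d_e+\lceil\zeta\beta\ell\rceil$ of them. The function $\mathbb E_\omega|X-1|$ is convex and symmetric in the coefficients, so averaging the coefficients cannot increase it. Hence, with $N\sim\mathrm{Bin}(d,1/\ell)$,

$$\mathbb E_\omega|X-1|\ge\inf_{c\ge0}\mathbb E|cN-1|.$$

If $c\,\mathbb EN\le1-\zeta/2$, then $\mathbb E|cN-1|\ge\zeta/2$. Otherwise,

$$\mathbb E|cN-1|\ge(1-\zeta/2)\,\frac{\inf_a\mathbb E|N-a|}{\mathbb EN}.$$

As $d\to\infty$, the standardized binomial converges to a Gaussian in 1-Wasserstein distance. Thus $\inf_a\mathbb E|N-a|=(1+o(1))\sqrt{2\operatorname{Var}N/\pi}$. Also, $\operatorname{Var}N/(\mathbb EN)^2=(\ell-1)/d$. For sufficiently large $\beta$, every good block therefore satisfies

$$\mathbb E_\omega|X-1|\ge(1-\zeta)\sqrt{\frac{2(\ell-1)}{\pi d}}.$$

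Good blocks make up at least a $1-2\zeta$ fraction of all blocks. The average of $d$ over them is at most $\beta\ell/(1-2\zeta)+\zeta\beta\ell+1$. By convexity of $d^{-1/2}$, the error is at least $(1-O(\zeta))\sqrt{2/(\pi\beta)}$. Choosing $\zeta$ small completes the proof. ∎

## F. Deferred proof of Theorem 6

Let $\bar\nu_g=\sum_{i\in g}\nu_i$. In (1), replace $w_j$ in $F_i$ by $w_{g(i)j}$, and keep a single vector $x$. The proof of Theorem 1 is unchanged, with $x$ indicating the union of the supports.

Set

$$\mu_j=\beta x_j+k\sum_g\bar\nu_gw_{gj}.$$

These rates still sum to $T$. A draw of $j$ now adds $w_{gj}/\mu_j$ to $u_{gj}$ for every group $g$. Let $W_g=\sum_ju_{gj}$ and $W=\sum_g\bar\nu_gW_g$, so that $\mathbb EW=1$. For $i\in g$, each increment of $q_i=\sum_ju_{gj}p_{ij}$ is at most $C_i:=P_i/(k\bar\nu_g)$. App. A proves Theorem 2 with this $C_i$, and we still have $t_i\le1/\lambda_i\le P_i$.

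In Case I, repair a starved point $i\in g$ by adding $1/(k\bar\nu_g)$ to some $u_{gj}$ with $p_{ij}=P_i$. This raises its likelihood to at least $t_i$, raises $W$ by $1/k$, and uses at most one new component. Normalize each group separately. Since $\sum_g\bar\nu_g\ln W_g\le W-1$ also holds for the repaired weights, we again have $L(\hat w)\ge Y-U/k$.

In Case II, the pointwise inequalities of App. B hold with $W_{g(i)}$ in place of $W$. Averaging them gives $L(\hat w)\ge\Phi$. The rest of Apps. B and C applies without change. ∎

## G. Deferred proof of Theorem 7

We use the standard bracketing argument for approximate maximum likelihood (Wong & Shen, 1995). Round each nonzero weight of $\hat w$ up to a multiple of $\varepsilon/K$. This gives a function $\bar f\ge\hat f$ with $\int\bar f\le1+\varepsilon$. It belongs to a fixed family of at most $\mathcal N=(3mK/\varepsilon)^K$ functions.

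For $f$ in this family, let $\mathcal A(f)=\int\sqrt{ff^*}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every such $f$ satisfies

$$\prod_{i=1}^n\sqrt{f(X_i)/f^*(X_i)}\le\frac{\mathcal N}\delta\,\mathcal A(f)^n,$$

where $X_1,\dots,X_n$ are the samples. By Theorem 3, the left side is at least $e^{-n\varepsilon/2}$ for $f=\bar f$. Writing $\Lambda=\ln(\mathcal N/\delta)/n$, we obtain $\mathcal A(\bar f)\ge1-\varepsilon/2-\Lambda$. Hence

$$\int\big(\sqrt{\bar f}-\sqrt{f^*}\big)^2\le2+\varepsilon-2\mathcal A(\bar f)\le2\varepsilon+2\Lambda.$$

Also, $\int(\sqrt{\bar f}-\sqrt{\hat f})^2\le\int(\bar f-\hat f)\le\varepsilon$. The inequality $(a+b)^2\le2a^2+2b^2$ now gives

$$\int\big(\sqrt{\hat f}-\sqrt{f^*}\big)^2\le6\varepsilon+4\Lambda.\qquad∎$$
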